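\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}

\title{Maximal Crowding by Compliance Controls\\ in a Reaction-Diffusion Epidemic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how large a population density the controls can produce in the reaction-diffusion SIR model with noncompliance of Bongarti, Parkinson and Wang. The controls move nobody, but they switch individuals between groups which may diffuse at different rates. We work on a box in $\mathbb R^n$ with zero-flux boundary conditions and nontrivial initial data. Let $\omu,\onu\ge1$ bound the rates of transmission of, and recovery from, noncompliance. Suppose that in each health class the noncompliant diffuse at least as fast as the compliant, with largest ratio $\rho>1$. We prove that the largest attainable density is, up to constant factors,
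\[
\min\{K,\onu\}^{\sigma}\big(\ell\,(\log \ell)^{n/2}\big)^{1-1/\rho},
\qquad K=\omu^{1/(1-\sigma)},\quad \ell=\log(e^e+K/\onu),
\]
where $\sigma\in(0,1)$ is determined by $n$ and $\rho$ through Barenblatt's anomalous exponent. If the order of the mobilities is reversed, the same law holds with $\onu/K$ in place of $K/\onu$. For unordered mobilities we find the answer up to a logarithmic factor, and its exact order when one of the two bounds is fixed. In particular, the density is bounded independently of $\onu$ if and only if the noncompliant are at least as mobile as the compliant in every health class.
\end{abstract}

\section{Introduction}

People who ignore a stay-at-home order differ from those who obey it in two ways: they transmit disease more readily, and they move more. Parkinson and Wang \cite{PW} proposed a reaction-diffusion SIR model which allows for both effects, and in which noncompliance is itself contagious. Bongarti, Parkinson and Wang \cite{BPW} added a policy-maker, who can slow this second contagion and can persuade the noncompliant to comply. A spatially homogeneous version is studied in \cite{NPW}.

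None of these controls transports, creates or removes anyone. If all diffusion coefficients agree, as in the simulations of \cite{BPW}, the controls have no influence on the total population density. The theory in \cite{BPW} allows six different coefficients, and then its bound on the density depends on the size of the controls. It is natural to ask whether this dependence is real. \emph{How large a crowd can a policy-maker assemble by persuasion alone?} The conclusion of \cite{BPW} raises a related question, about steering populations in a variant of the model.

Earlier work on systems of this kind is mainly concerned with global existence. Duality methods are surveyed in \cite{Pierre}, and Pierre and Schmitt \cite{PS} showed that control of the total mass does not by itself prevent blow-up. For quadratic systems with mass control, Fellner, Morgan and Tang \cite{FMT}, building on work of Kanel, proved global existence in every dimension. Their estimate passes through an unspecified H\"older exponent and depends on the size of all the reaction terms. For two species with one-way conversion, bounds are obtained by comparing heat potentials with different diffusivities \cite{MP,LRR}. Wang \cite{Wang} recently proved superexponential moment bounds in that setting, and the reciprocal of the limiting exponent there is the number $1-1/\rho$ which appears below.

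A second line of work concerns a single particle whose variance can be changed instantly. The largest probability of steering it into a small ball obeys an anomalous power law \cite{GPZ,AZ}. This law comes from self-similar solutions of fully nonlinear equations such as Barenblatt's equation \cite{KPV,AT}. We take both the exponent and its use as a barrier from this literature.

In our problem the switching rates are finite, one of them is proportional to the unknown density, and the disease exchanges mass between classes of different mobility. Our contribution is a pair of upper and lower bounds in the two control parameters which, for ordered mobilities, agree down to an iterated logarithm. To our knowledge no such law was known, even for the two-component system without disease. The lower bound is reached in two stages. First, a shrinking ball is kept in the slow state and its exterior in the fast state. Second, the slow individuals collected in this way are released along a thin collapsing shell.

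The paper is arranged in the following way. The next subsection gives the model and the main theorem. Section \ref{sec:upper} contains the upper bound, and section \ref{sec:lower} constructs the controls. In section \ref{sec:discussion} we draw consequences, including one for the optimal control problem of \cite{BPW}. Section \ref{sec:conclusion} lists open questions.

\subsection{The Model and the Main Result}

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded open rectangular box centered at the origin, and let $T>0$. The compliant susceptible, infectious and recovered densities are $S,I,R$. An asterisk marks their noncompliant counterparts. We put $N^*=S^*+I^*+R^*$ and $Y=S+I+R+N^*$. For $X\in\{S,I,R\}$, the system of \cite{BPW} reads
\begin{equation}\label{sys}
\begin{aligned}
(\partial_t-d_X\Delta)X&=g_X-kX+\nu X^*,\\
(\partial_t-d_{X^*}\Delta)X^*&=g_{X^*}+kX-\nu X^*,
\end{aligned}
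\end{equation}
with zero-flux boundary conditions. Here
\begin{equation}\label{k}
k=(\omu-\mu)N^*,
\end{equation}
and, with $I_M=(1-\alpha)I+I^*$,
\begin{align*}
g_S&=\xi b-\beta(1-\alpha)SI_M-\delta S, & g_{S^*}&=(1-\xi)b-\beta S^*I_M-\delta S^*,\\
g_I&=\beta(1-\alpha)SI_M-(\gamma+\delta)I, & g_{I^*}&=\beta S^*I_M-(\gamma+\delta)I^*,\\
g_R&=\gamma I-\delta R, & g_{R^*}&=\gamma I^*-\delta R^*.
\end{align*}
The six diffusion coefficients and $\beta,\gamma,\delta$ are positive, $\xi,\underline\alpha\in[0,1]$, and $0\le b\in L^\infty(\Omega)$. The initial data are bounded and nonnegative, and $S_0,I_0,S_0^*,I_0^*$ each have positive mass. Admissible controls are measurable functions of $(x,t)$ with
\[
\underline\alpha\le\alpha\le1,\qquad 0\le\mu\le\omu,\qquad 0\le\nu\le\onu .
\]
Solutions are nonnegative bounded mild solutions. For $t>0$ they are continuous and locally in $W^{2,1}_p$ for every $p<\infty$. For each of the six compartments $Z$ we have
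\begin{equation}\label{g}
-C_0(1+Y)Z\le g_Z\le C_0(1+Y^2),\qquad\text{and}\qquad \sum_Z g_Z=b-\delta Y.
\end{equation}

The quantity we study is the \emph{maximal crowding}
\[
\cM(\omu,\onu)=\sup\big\{\|Y\|_{L^\infty(\Omega\times(0,T))}:\ (\alpha,\mu,\nu)\text{ admissible}\big\}.
\]
Its order depends on the diffusion coefficients through the ratios
\[
\rho_+=\max_X\max\Big\{1,\frac{d_{X^*}}{d_X}\Big\},\qquad
\rho_-=\max_X\max\Big\{1,\frac{d_X}{d_{X^*}}\Big\},\qquad
\rho=\max\{\rho_+,\rho_-\}.
\]
We assume throughout that $\rho>1$. We call the mobilities \emph{ordered} if $\rho_-=1$ or $\rho_+=1$.

Let $\mathsf M$ and $\mathsf U$ be the confluent hypergeometric functions of Kummer and Tricomi. Lemma \ref{lem:profile} shows that there is a unique $\sigma=\sigma(\rho)\in(0,\min\{1,n/2\})$ for which the positive zeros $z_1$ of $\mathsf M(\sigma-1,\frac n2,\cdot)$ and $z_2$ of $\mathsf U(\sigma-1,\frac n2,\cdot)$ satisfy $z_1/z_2=\rho$. For $\varrho\ge1$ and $z\ge0$, we also put
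\[
\Lambda_\varrho(z)=\big(\ell\,(\log\ell)^{n/2}\big)^{1-1/\varrho},\qquad \ell=\log(e^e+z).
\]
This function is nondecreasing in $z$ and $\varrho$, and $\Lambda_1\equiv1$.

Unless we say otherwise, the positive constants $c,C$ may depend on the fixed data above, but not on $\omu$, $\onu$ or the controls. We write $A\asymp B$ if $cB\le A\le CB$.

\begin{theorem}\label{thm:main}
Under the assumptions above, let $\omu,\onu\ge1$, and set
\[
K=\omu^{1/(1-\sigma)},\qquad \mathcal P=\min\{K,\onu\}^\sigma,\qquad
\mathcal L=\Lambda_{\rho_+}(K/\onu)\,\Lambda_{\rho_-}(\onu/K).
\]
\begin{itemize}
\item[(i)] If the mobilities are ordered, then $\cM(\omu,\onu)\asymp\mathcal P\mathcal L$.
\item[(ii)] In general, $c\max\{\mathcal P,\mathcal L\}\le\cM(\omu,\onu)\le C\mathcal P\mathcal L$.
\end{itemize}
The constant in the upper bound is independent of $T$. The lower bounds hold even if $\alpha$ is prescribed.
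\end{theorem}

\section{Global Bounds with Arbitrary Controls}\label{sec:upper}

We proceed through a series of lemmas. We first bound the mass in small balls independently of the switching rates, and then use the rates to pass to pointwise bounds. We write
\[
r=|x|/\sqrt\tau,\qquad V(x,\tau)=(\tau+|x|^2)^{-\sigma}.
\]
The function $\varphi$ in the first lemma is the self-similar solution of \cite{KPV}. We include its construction because we also need the adjoint solution $U$.

\begin{lem}\label{lem:profile}
The exponent $\sigma(\rho)$ is well defined for every $\rho>1$. If $d_+=\rho d_->0$, there are $r_0>0$ and positive functions $\varphi=\tau^{\sigma-n/2}f(r)$ and $U=\tau^{-\sigma}u(r)$ on $\mathbb R^n\times(0,\infty)$ with the following properties.
\begin{itemize}
\item[(a)] We have $\varphi\in C^{2,1}$, the functions $f,f',f''$ are $O(e^{-cr^2})$, and $\partial_\tau\varphi\ge d\Delta\varphi$ for all $d\in[d_-,d_+]$.
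\item[(b)] Let $U_-=U\mathbf 1_{r<r_0}$, $U_+=U\mathbf 1_{r>r_0}$ and $W=d_-U_-+d_+U_+$. Then $-\partial_\tau U=\Delta W$ in distributions, and $U\asymp V$. The function $U$ is smooth on each side of $r=r_0$. For $r>r_0$, the profile $u$ decreases and $u^{(j)}=O(r^{-2\sigma-j})$.
\end{itemize}
\end{lem}

\begin{proof}
The properties of $\mathsf M$ and $\mathsf U$ used here are in \cite[Chap.~13]{DLMF}. Fix $0<\sigma<\min\{1,n/2\}$ and let $\theta=n/2-\sigma$. The positive functions $f_1=e^{-z}\mathsf M(\sigma,\frac n2,z)$ and $f_2=e^{-z}\mathsf U(\sigma,\frac n2,z)$ solve
\[
zf_i''+(\tfrac n2+z)f_i'+\theta f_i=0.
\]
Put $\Pi_i=-zf_i'/f_i$. The recurrence relations give
\[
\theta-\Pi_1=\theta\,\frac{\mathsf M(\sigma-1,\frac n2,z)}{\mathsf M(\sigma,\frac n2,z)},\qquad
\Pi_2-\theta=\frac{\mathsf U(\sigma-1,\frac n2,z)}{\mathsf U(\sigma,\frac n2,z)}.
\]
All Taylor coefficients of $\mathsf M(\sigma-1,\frac n2,\cdot)$ after the constant $1$ are negative. Hence it has a unique positive zero $z_1$, this zero is simple, and $\Pi_1<\theta$ on $(0,z_1)$.

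Next, $\Pi_2(0+)=(\frac n2-1)^+<\theta$, and $\Pi_2>z$ because $\mathsf U(\sigma,\frac n2,\cdot)$ decreases. The Riccati equation
\[
z\Pi_2'=\Pi_2(\Pi_2+1-\tfrac n2)+z(\theta-\Pi_2)
\]
gives $z\Pi_2'=\theta(1-\sigma)>0$ wherever $\Pi_2=\theta$. So there is exactly one such point $z_2$. It is a simple zero, $z_2<\theta$, and $\Pi_2>\theta$ on $(z_2,\infty)$.

Both zeros depend continuously on $\sigma$. As $\sigma\to0$ they tend to $n/2$, since $\mathsf M(-1,\frac n2,z)$ and $\mathsf U(-1,\frac n2,z)$ are nonzero multiples of $z-\frac n2$. If $n\ge2$ and $\sigma\to1$, then $z_1\to\infty$ because $\mathsf M(0,\frac n2,\cdot)=1$, while $z_2$ is bounded. If $n=1$ and $\sigma\to\frac12$, then $z_2\to0$, while $z_1$ stays away from zero. Thus we can choose $\sigma$ with $z_1/z_2=\rho$.

Let $r_0^2=4d_-z_1=4d_+z_2$. Let $a(r)$ equal $d_-$ for $r<r_0$ and $d_+$ for $r>r_0$. Define $f(r)=f_1(r^2/4d_-)$ for $r\le r_0$, and continue it continuously by a multiple of $f_2(r^2/4d_+)$. At $r_0$ both pieces have $f'/f=-2\theta/r_0$. On each side,
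\[
a\Delta f=-\theta f-\tfrac r2f'=(\Pi_i-\theta)f.
\]
This quantity is negative for $r<r_0$, zero at $r_0$, and positive for $r>r_0$. Therefore $f\in C^2$ and $\partial_\tau\varphi=a\Delta\varphi=\max_{d\in[d_-,d_+]}d\Delta\varphi$, which proves (a).

Let $\Psi(r)=\int_0^r s\,ds/(2a(s))$ and $u=fe^\Psi/a$, viewed as radial functions of $x$ at $\tau=1$. Then $au$ is locally Lipschitz, and
\[
\nabla(au)-\tfrac x2u=e^\Psi\nabla f,\qquad \operatorname{div}(e^\Psi\nabla f)=-\theta u.
\]
Hence $\Delta(au)=\operatorname{div}(\frac x2u)-\theta u$, which is the equation in (b). The profile $u$ is a positive multiple of $\mathsf M(\sigma,\frac n2,r^2/4d_-)$ inside and of $\mathsf U(\sigma,\frac n2,r^2/4d_+)$ outside. The rest of (b) follows from $\mathsf U(\sigma,\frac n2,z)\sim z^{-\sigma}$ and the corresponding asymptotics of its derivatives.

Finally, suppose $\sigma'$ also satisfies $z_1/z_2=\rho$, with associated function $\varphi'$. By (a) and (b), the integral $\int U\varphi'\,dx=c\tau^{\sigma'-\sigma}$ is nondecreasing in $\tau$. Thus $\sigma'\ge\sigma$, and symmetry gives equality.
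\end{proof}

We now drop the relation \eqref{k}, and let $k,\nu$ be \emph{any} bounded nonnegative measurable functions. Consider a bounded solution of \eqref{sys} on $[0,T]$, extended to $\mathbb R^n$ by even reflections. No constant in this section depends on $k$, $\nu$ or $T$. For $0<\tau\le1$ and $F\ge0$, define
\[
m(\tau)=1+\sup_{x,\,t}\ \tau^{-n/2}\!\int_{B(x,\sqrt\tau)}Y(\cdot,t),\qquad
[F]_\tau=\sup_{x,\,t}\ \tau^{-n/2}\!\int_{(t-\tau)^+}^{t}\int_{B(x,\sqrt\tau)}F,
\]
where $x\in\mathbb R^n$ and $0\le t\le T$. Put $e(\tau)=[1+Y^2]_\tau$. By a covering argument, replacing the indicator of the ball by a weight bounded by $Ce^{-c|\cdot-x|/\sqrt\tau}$ increases these suprema by at most a constant factor. We use this fact repeatedly.

\begin{lem}\label{lem:morrey}
There is $\omega>0$ such that, for $0<\tau\le1$,
\[
e(\tau)\le C\tau^\omega m(\tau)\qquad\text{and}\qquad m(\tau)\le C\tau^{-\sigma}.
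\]
\end{lem}

\begin{proof}
\emph{Step 1: a crude bound.} Let $\dmin,\dmax$ be the extreme diffusion coefficients, and let $\widehat Y=\sum_Zd_ZZ$. Then
\begin{equation}\label{total}
\partial_tY=\Delta\widehat Y+b-\delta Y,\qquad \dmin Y\le\widehat Y\le\dmax Y.
\end{equation}
Let $\varphi_0$ and $\sigma_0<1$ be given by lemma \ref{lem:profile} for $\dmin,\dmax$. Test \eqref{total} on $[0,t_0]$ with $e^{\delta(t-t_0)}\varphi_0(x-x_0,t_0-t+\tau)$. Since $\int\varphi_0(\cdot,s)=Cs^{\sigma_0}$, we obtain
\[
\int Y(x,t_0)\varphi_0(x-x_0,\tau)\,dx\le Ce^{-\delta t_0}(1+t_0)^{\sigma_0}+C\int_0^\infty e^{-\delta s}(1+s)^{\sigma_0}ds\le C.
\]
Hence $m(\tau)\le C\tau^{-\sigma_0}$. Set $\omega=1-\sigma_0$.

\emph{Step 2: the quadratic terms.} We localize the classical $L^2$ estimate for mass-controlled systems (see \cite{Pierre}). Take an interval $[t_0,t_1]\subset[0,T]$ of length at most $\tau$. Let $w=\int_{t_0}^t\widehat Y$ and $Y_1=Y(\cdot,t_0)+\|b\|_\infty$. By \eqref{total},
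\begin{equation}\label{w}
w_t/\dmax\le Y\le Y_1+\Delta w.
\end{equation}
Comparison with the heat equation gives $0\le w\le C\int_0^\tau m(s)\,ds\le C\tau^\omega$.

Multiply \eqref{w} by $w_t\chi$, where $\chi=e^{-|x-x_0|/\sqrt\tau}$, and integrate by parts. Using
\[
|w_t\nabla w\cdot\nabla\chi|\le \frac{w_t^2\chi}{2\dmax}+\frac{\dmax}{2\tau}|\nabla w|^2\chi,
\]
we find that for $t\le t_1$,
\[
\frac1{2\dmax}\int_{t_0}^t\!\int w_t^2\chi+\frac12\int|\nabla w(t)|^2\chi
\le\int Y_1w(t)\chi+\frac{\dmax}{2\tau}\int_{t_0}^t\!\int|\nabla w|^2\chi.
\]
The first term on the right is at most $C\tau^{\omega+n/2}m(\tau)$. Gronwall's inequality over a time $\tau$ costs only a constant. Since $w_t\ge\dmin Y$, this proves $e(\tau)\le C\tau^\omega m(\tau)$.

\emph{Step 3: the sharp exponent.} For a given $X$, apply lemma \ref{lem:profile} with $d_-=\min\{d_X,d_{X^*}\}$ and $d_+=\rho d_-$. Add the two equations in \eqref{sys}, so that the switching terms cancel. Test the sum with $\varphi(x-x_0,t_0-t+\tau)$ on $[(t_0-1)^+,t_0]$.

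The initial term is bounded, by the initial data if $t_0\le1$ and by $Cm(1)$ otherwise. By \eqref{g}, the times with $t_0-t+\tau\in[2^{-j},2^{1-j}]$ contribute at most $C2^{-j\sigma}e(2^{-j})$. Summing over $X$ and using Step 2, we see that the finite number $\Theta=\sup_{\tau\le1}\tau^\sigma m(\tau)$ satisfies
\[
\Theta\le C+C\sum_{j\ge0}2^{-j\omega}\,2^{-j\sigma}m(2^{-j}).
\]
For a fixed large $j_0$, the terms with $j\ge j_0$ contribute at most $\Theta/2$. The others are bounded by Step 1. Thus $\Theta\le C$.
\end{proof}

The next lemma is the source of the logarithm. Let $G_d(x,s)$ be the heat kernel on $\mathbb R^n$ with diffusivity $d$. For a fixed $h\in(0,1]$, put
\[
\cG_dF(x,t)=\int_0^{\min\{h,t\}}\!\int G_d(x-x',s)F(x',t-s)\,dx'ds.
\]

\begin{lem}\label{lem:potential}
Let $d,d'>0$ and $\varrho=\max\{1,d'/d\}$. Suppose that $0\le F\le pQ$ and $\cG_dF\le Q$ on $\mathbb R^n\times[0,T]$. Then, with $C=C(n,d,d')$,
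\begin{align}
\tau^{-n/2}\int_{B(x,\sqrt\tau)}\cG_{d'}F(\cdot,t)&\le CQ\log(2h/\tau)\qquad(0<\tau\le h),\label{avg}\\
\cG_{d'}F&\le CQ\Lambda_\varrho(ph).\label{point}
\end{align}
\end{lem}

\begin{proof}
Integrating $\cG_dF\le Q$ over $B(x,2\sqrt\tau)$ gives
\begin{equation}\label{cyl}
[F]_\tau\le CQ\qquad(0<\tau\le h).
\end{equation}
The average of $G_{d'}(\cdot-x',s)$ over $B(x,\sqrt\tau)$ is at most $CG_{d'}(x-x',s+\tau)$. By \eqref{cyl}, the range $s\le\tau$ and each dyadic range of $s$ between $\tau$ and $h$ contribute at most $CQ$. This proves \eqref{avg}.

If $d'\le d$, then $G_{d'}\le CG_d$ and \eqref{point} follows. Let $d'>d$, $\ell=\log(e^e+ph)$ and $r_*^2=8d'\log\ell$. The range $s\le1/p$ contributes at most $Q$ to $\cG_{d'}F$. The remaining values of $s$ fill at most $C\ell$ dyadic ranges.

Where $|x-x'|>r_*\sqrt s$, we have $G_{d'}\le C\ell^{-1}G_{2d'}$. By \eqref{cyl}, this region contributes at most $CQ$. On the rest,
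\[
D=\{1/p<s<\min\{h,t\},\ |x-x'|\le r_*\sqrt s\},
\]
we use the identity $G_{d'}=CG_d^{1/\varrho}(s^{-n/2})^{1-1/\varrho}$. H\"older's inequality and \eqref{cyl} give
\[
\iint_DG_{d'}F\le CQ^{1/\varrho}\Big(\iint_Ds^{-n/2}F\Big)^{1-1/\varrho}\le CQ(\ell r_*^n)^{1-1/\varrho}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:rates}
Suppose that $k\le p$ and $\nu\le q$, where $p,q\ge1$. Then, for $X\in\{S,I,R\}$,
\begin{align}
X&\le Cq^\sigma, & X^*&\le Cq^\sigma\Lambda_{\rho_+}(p/q),\label{qb}\\
X^*&\le Cp^\sigma, & X&\le Cp^\sigma\Lambda_{\rho_-}(q/p).\label{pb}
\end{align}
In particular, \eqref{sys} has a global solution for all prescribed bounded $k,\nu\ge0$.
\end{proposition}

\begin{proof}
Let $h=h_0/q$, with $h_0\in(0,1]$ to be chosen. Put $\Gamma=\sum_{j\ge0}e(2^{-j}h)$, which is finite because $Y$ is bounded. A dyadic decomposition gives $\cG_d(1+Y^2)\le C\Gamma$. Apply Duhamel's formula from time $(t-h)^+$. By lemma \ref{lem:morrey},
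\[
X+\cG_{d_X}(kX)\le Ch^{-\sigma}+Cq\int_0^hs^{-\sigma}ds+C\Gamma\le Q,\qquad Q:=C(h^{-\sigma}+\Gamma).
\]
Dropping the term $-\nu X^*$ from the second equation, we likewise get
\[
X^*\le Q+\cG_{d_{X^*}}(kX).
\]
Lemma \ref{lem:potential} applies to $F=kX$. By \eqref{avg}, $m(\tau)\le CQ\log(2h/\tau)$ for $\tau\le h$. Lemma \ref{lem:morrey} then gives
\[
\Gamma\le CQ\sum_{j\ge0}(2^{-j}h)^\omega(j+1)\le Ch_0^\omega(h^{-\sigma}+\Gamma).
\]
None of these constants depends on $h_0$. Fix $h_0$ so that $Ch_0^\omega\le\frac12$. Then $Q\le Cq^\sigma$, and \eqref{point} yields \eqref{qb}. Exchanging $(X,k)$ with $(X^*,\nu)$ yields \eqref{pb}. These a priori bounds allow every local solution to be continued.
\end{proof}

\begin{proof}[Proof of the upper bound in theorem \ref{thm:main}]
Now assume \eqref{k}. On any compact interval of existence, let $p=\omu\max\{1,\sup N^*\}$. Then $k\le p$, and the first bound in \eqref{pb} gives $p\le C\omu p^\sigma$. Since $\sigma<1$, it follows that $p\le CK$. Apply proposition \ref{prop:rates} with the bounds $CK$ and $\onu$, using \eqref{qb} if $\onu\le K$ and \eqref{pb} otherwise.
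\end{proof}

\section{Controls that Concentrate the Population}\label{sec:lower}

From now on, $\tau=T-t$ is the time remaining. For $0<d_-<d_+$, put $L_\pm=\partial_t-d_\pm\Delta$. We first study the pure switching system
\begin{equation}\label{switch}
L_-v_-=-k_-v_-+k_+v_+,\qquad L_+v_+=k_-v_--k_+v_+
\end{equation}
in $\Omega$, with zero-flux conditions and prescribed bounded rates $k_\pm\ge0$. This system is linear and cooperative, so it satisfies the comparison principle. Since $x\cdot\mathbf n\ge0$ on $\partial\Omega$, a radial function which decreases near $\partial\Omega$ satisfies the boundary inequality required of a subsolution. We restore the disease and the constraint \eqref{k} in section \ref{sec:admissible}.

\subsection{A shrinking ball}

The solution $U$ of lemma \ref{lem:profile} concentrates at the right speed, but it requires infinite rates at the interface $r=r_0$. We spread the interface over a relative width $\eta(\tau)$. We choose $\eta$ so that $\int\eta\,d\tau/\tau$ is bounded, and so lose only a constant factor. As in \cite{PS}, we construct the densities first and read off the reaction terms afterwards.

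Let $d_+=\rho d_-$. For $0<\varepsilon\le\tau\le1$, put
\[
\kappa=\frac{1-\sigma}4,\qquad \eta(\tau)=\tau^\kappa+(\varepsilon/\tau)^\kappa,\qquad H(x,\tau)=\frac{\tau^{-\sigma}}{1+r^2}\le V(x,\tau).
\]

\begin{lem}\label{lem:ball}
There are $r_1\ge1$ and $\tau_0\in(0,\min\{1,T/2\}]$, with $B(0,2r_1\sqrt{\tau_0})\subset\Omega$, such that the following holds. For every $\varepsilon\in(0,\tau_0)$ there are rates
\[
0\le k_\pm\le C\eta^{-3}\tau^{-1}\mathbf 1_{r\le r_1}\qquad(\varepsilon<\tau<\tau_0)
\]
for which the solution of \eqref{switch} with $v_\pm=1$ at $\tau=\tau_0$ satisfies $v_\pm\ge c\eta H$ for $\varepsilon\le\tau\le\tau_0$. The constants are independent of $\varepsilon$.
\end{lem}

\begin{proof}
We have $\eta\le2$, $|\tau\eta'|\le\kappa\eta$, $|\tau^2\eta''|\le C\eta$ and $\int_\varepsilon^1\eta\,d\tau/\tau\le2/\kappa$.

\emph{Step 1: smoothing.} For $\lambda\in[0,1]$, let
\[
\tau_{(\lambda)}=\tau e^{\lambda\eta(\tau)},\qquad
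c_\lambda=\frac{d\tau_{(\lambda)}}{d\tau}-1=e^{\lambda\eta}(1+\lambda\tau\eta')-1.
\]
Then $c_\lambda$, $\tau\partial_\tau c_\lambda$ and the $\lambda$-derivatives of $c_\lambda$ are $O(\eta)$. Fix $0\le\varpi\in C_c^\infty(0,1)$ with integral one. For $Z\in\{U,U_-,U_+,W\}$, write
\[
\langle Z\rangle=\int\varpi(\lambda)Z(x,\tau_{(\lambda)})\,d\lambda,\qquad
\widetilde W=\int\varpi(\lambda)c_\lambda W(x,\tau_{(\lambda)})\,d\lambda.
\]
By lemma \ref{lem:profile},
\begin{equation}\label{moll}
\partial_t\langle U\rangle=\Delta\langle W\rangle+\Delta\widetilde W,\qquad
\langle U\rangle\asymp V,\qquad |\widetilde W|\le C\eta V.
\end{equation}
The interfaces of the integrands lie in $r_0\le r\le er_0$. Away from this layer we can differentiate under the integral. In particular, for $r\ge4r_0$ and $j\le2$,
\begin{equation}\label{far}
\langle U_-\rangle=0,\qquad |\nabla^j\widetilde W|\le C\eta\tau^{-j/2}V,\qquad L_+\langle U_+\rangle=\Delta\widetilde W.
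\end{equation}
For $x\ne0$, self-similarity and the substitution $s=\lambda\eta-2\log r$ give
\[
\langle Z\rangle=|x|^{-2\sigma}\int\frac1\eta\,\varpi\Big(\frac{s+2\log r}{\eta}\Big)Z(\mathbf e,e^s)\,ds,
\]
where $\mathbf e$ is a unit vector. The same formula holds for $\widetilde W$, with $\varpi c_\lambda$ in place of $\varpi$. Thus these functions are smooth. For $r$ in a compact subset of $(0,\infty)$, each application of $\tau\partial_\tau$ or $\sqrt\tau\nabla$ costs at most a factor $C/\eta$. Hence, on every bounded range of $r$,
\begin{equation}\label{near}
|\tau\partial_\tau\langle Z\rangle|+|\tau\partial_\tau\widetilde W|
+\sum_{j\le2}\tau^{j/2}\big(|\nabla^j\langle Z\rangle|+|\nabla^j\widetilde W|\big)\le C\eta^{-2}\tau^{-\sigma}.
\end{equation}

\emph{Step 2: correction.} Let $\chi(r)$ be a smooth cutoff which equals $1$ for $r\le4r_0$ and $0$ for $r\ge5r_0$. Define
\[
a_\pm=\langle U_\pm\rangle\pm\frac{\chi\widetilde W}{d_+-d_-}+C_1\eta H.
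\]
Fix $C_1$ so large that $a_\pm\ge\eta H$. We also have $a_-+a_+\asymp V$. By \eqref{moll} and \eqref{far},
\begin{equation}\label{sum}
L_-a_-+L_+a_+=\Delta\big((1-\chi)\widetilde W\big)+C_1(L_-+L_+)(\eta H)\le C\eta V/\tau.
\end{equation}
Since $H=\tau^{1-\sigma}/(\tau+|x|^2)$, a direct computation gives
\[
\frac{\tau L_\pm(\eta H)}{\eta H}\le-(1-\sigma-\kappa)+\frac{C}{1+r^2}.
\]
Choose $r_1\ge\max\{1,5r_0\}$ so that this is negative for $r\ge r_1$. In that region the functions $a_\pm$ are radially decreasing, and
\begin{equation}\label{outer}
L_-a_-\le0,\qquad L_+a_+\le C\eta V/\tau,\qquad a_+\ge cV.
\end{equation}
Now fix $\tau_0$ as in the statement.

\emph{Step 3: the rates.} Put
\[
\underline v_\pm=A(\tau)a_\pm,\qquad A(\tau)=c_0\exp\Big(-C_2\int_\tau^{\tau_0}\eta(s)\frac{ds}s\Big),
\]
so that $L_\pm\underline v_\pm=A(L_\pm a_\pm-C_2\eta a_\pm/\tau)$. By \eqref{sum} and \eqref{outer}, we can fix $C_2$ so that $L_-\underline v_-+L_+\underline v_+\le0$ everywhere, and so that both terms are nonpositive for $r\ge r_1$. Fix $c_0>0$ so that $\underline v_\pm\le1$ at $\tau=\tau_0$. Then $A\asymp1$, uniformly in $\varepsilon$.

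Let $F=\mathbf 1_{r\le r_1}L_+\underline v_+$. We have $L_+\underline v_+\le F$ and $L_-\underline v_-\le-F$ everywhere. Therefore $(\underline v_-,\underline v_+)$ is a subsolution of \eqref{switch} with
\[
k_-=\max\{F,0\}/\underline v_-,\qquad k_+=\max\{-F,0\}/\underline v_+.
\]
By \eqref{near}, $|F|\le C\eta^{-2}\tau^{-\sigma-1}$, while $\underline v_\pm\ge c\eta\tau^{-\sigma}$ for $r\le r_1$. This gives the bound on $k_\pm$. Comparison gives $v_\pm\ge\underline v_\pm\ge c\eta H$.
\end{proof}

\subsection{A collapsing shell}

We now convert slow individuals into fast ones on a shell $r\approx r_*$. The shell is far enough out that it does not exhaust the slow population. The fast heat kernel has heavier tails, so those who are released have a much larger effect at the center. The underlying fact is that Petrovskii's criterion for boundary regularity \cite{Petrovskii} depends on the diffusivity. In this subsection $0<d_-<d_+$ are arbitrary.

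\begin{lem}\label{lem:shell}
Let $0<\varepsilon\le\tau_0$, $A>0$ and $J\ge J_0$, where $J_0$ is a large constant. Suppose that $v_\pm\ge A(1+|x|^2/\varepsilon)^{-1}$ at $\tau=\varepsilon$. For $\tau<\varepsilon$, take $k_+=0$. There is a rate $0\le k_-\le C\tau^{-1}\log J$, supported in
\[
\{|x|\le\sqrt\varepsilon,\ \ \varepsilon e^{-2J}\le\tau\le\varepsilon e^{-J}\},
\]
such that $v_+\ge cA$ on $\{|x|\le\sqrt\varepsilon,\ 0\le\tau\le\varepsilon\}$, and
\[
v_+\big|_{x=0,\,t=T}\ge cA\big(J(\log J)^{n/2}\big)^{1-d_-/d_+}.
\]
The constants are independent of $\varepsilon$, $A$ and $J$.
\end{lem}

\begin{proof}
Let $\tau_1=\varepsilon e^{-J}$ and $\Xi=(1+|x|^2/\varepsilon)^{-1}$. Since $|\Delta\Xi|\le C\Xi/\varepsilon$, the function $Ae^{-C(\varepsilon-\tau)/\varepsilon}\Xi$ is a subsolution for both $L_\pm$. Hence, for any $k_-$ with the stated support, $v_+\ge cA\Xi$ for $0\le\tau\le\varepsilon$, and $v_-\ge cA\Xi$ at $\tau=\tau_1$.

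Define $\psi$ by $\psi(0)=0$ and
\[
\psi'(r)=\frac1{d_-}r^{1-n}e^{r^2/4d_-}\int_0^rs^{n-1}e^{-s^2/4d_-}ds.
\]
Then $d_-\Delta\psi-\frac r2\psi'=1$ and $\psi\ge r^2/(2nd_-)$. For large $r$ we have $\psi\asymp r^{-n}e^{r^2/4d_-}$ and $\psi'\asymp r\psi$.

Let $r_*$ be the large root of $r_*^{-n}e^{r_*^2/4d_-}=J$, so that $r_*^2\asymp\log J$. On the shell
\[
\Sigma=\{r_*\le r\le r_*+1/r_*,\ \ e^{-J}\tau_1\le\tau\le\tau_1\}
\]
we have $\psi\asymp J$ and $\psi'\asymp r_*J$. For large $J$, this shell lies in $\{|x|\le\sqrt\varepsilon\}$. Set
\[
k_-=\frac{d_-}\tau\Big(\frac{\psi'(r)}J\Big)^2\mathbf 1_\Sigma,\qquad
\underline v=cA\Big(\frac\tau{\tau_1}\Big)^{1/J}e^{-\psi(r)/J}.
\]
Then $k_-\asymp r_*^2/\tau$ on $\Sigma$, and the equation for $\psi$ gives
\[
L_-\underline v=-\frac{d_-}\tau\Big(\frac{\psi'}J\Big)^2\underline v\le-k_-\underline v.
\]
At $\tau=\tau_1$ we have $\psi/J\ge|x|^2/\varepsilon$ for large $J$, so $\underline v\le cA\Xi\le v_-$. By comparison, $v_-\ge\underline v\ge cA$ on $\Sigma$, with a smaller $c$.

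By reflection, the zero-flux heat kernel of the box dominates the free one. The section of $\Sigma$ at time $\tau$ has volume comparable to $\tau^{n/2}r_*^{n-2}$. Therefore
\[
v_+\big|_{x=0,\,t=T}\ge\iint_\Sigma G_{d_+}(x,\tau)k_-v_-\,dx\,d\tau
\ge cAJr_*^ne^{-r_*^2/4d_+}=cA(Jr_*^n)^{1-d_-/d_+}.\qedhere
\]
\end{proof}

\subsection{Admissibility in the full model}\label{sec:admissible}

\begin{proof}[Proof of the lower bounds in theorem \ref{thm:main}]
Fix any admissible $\alpha$. Choose a class $X$ whose two diffusion coefficients have ratio $\rho$, and call them $d_-<d_+$. Denote the slow and fast members of $\{X,X^*\}$ by $X_-$ and $X_+$. This identifies $(k_-,k_+)$ with $(k,\nu)$ if $X_+=X^*$, and with $(\nu,k)$ otherwise. With a constant $C_*$ to be chosen, let
\[
\varepsilon=\min\Big\{\tau_0,\frac{C_*}{\min\{K,\onu\}}\Big\},\qquad
z=\begin{cases}K\varepsilon&\text{if }X_+=X^*,\\ \onu\varepsilon&\text{if }X_+=X,\end{cases}\qquad
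J=\frac{1-\sigma}3\log z.
\]
We prescribe the rates as follows.
\begin{itemize}
\item For $\tau>\tau_0$, take $k=\nu=0$.
\item For $\varepsilon<\tau<\tau_0$, use the rates of lemma \ref{lem:ball}. This stage is absent if $\varepsilon=\tau_0$.
\item For $\tau<\varepsilon$, use the rates of lemma \ref{lem:shell} if $J\ge J_1$, and zero rates otherwise. The constant $J_1\ge J_0$ is chosen below.
\end{itemize}
Solve \eqref{sys} with these rates, using proposition \ref{prop:rates}. Let $v_\pm$ solve \eqref{switch} with $v_\pm=1$ at $\tau=\tau_0$. Since $\eta(\varepsilon)\ge1$, the lower bound assumed in lemma \ref{lem:shell} holds with $A=c\varepsilon^{-\sigma}$.

\emph{Step 1: the disease costs only a constant.} For $\tau\ge\tau_0$, proposition \ref{prop:rates} gives $Y\le C$. By \eqref{g} and positivity of the heat kernel, $S,I,S^*,I^*\ge c$ for $T/4\le t\le T-\tau_0$. The equations for $R,R^*$ then show that all six densities are at least $c$ at $\tau=\tau_0$.

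In both later stages the rates are at most $C\tau^{-1-3\kappa}$. Indeed, $\eta\ge\tau^\kappa$ in the first, and $\tau\le e^{-J}$ on the support of $k_-$ in the second. Proposition \ref{prop:rates}, applied on $[0,t]$, gives
\[
\|Y(t)\|_\infty\le C\tau^{-(1+3\kappa)\sigma}\qquad(0<\tau\le\tau_0).
\]
This is integrable, because $(1+3\kappa)\sigma<1$. By \eqref{g}, the pair
\[
\exp\Big(C_0\int_{T-\tau_0}^t(1+\|Y(s)\|_\infty)\,ds\Big)(X_-,X_+)
\]
is a supersolution of \eqref{switch}. Consequently
\begin{equation}\label{transfer}
X_\pm\ge cv_\pm\qquad(0\le\tau\le\tau_0),
\end{equation}
with $c$ independent of $\varepsilon$, $J$, $C_*$ and $J_1$.

\emph{Step 2: the rates are admissible.} We must check that $k\le\omu N^*$ and $\nu\le\onu$. In the first stage, \eqref{transfer} gives $N^*\ge X^*\ge c\eta\tau^{-\sigma}$ on the support of the rates. Using $\eta\ge(\varepsilon/\tau)^\kappa$ and $4\kappa=1-\sigma$, we find
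\[
k/N^*\le C\eta^{-4}\tau^{\sigma-1}\le C\varepsilon^{\sigma-1},\qquad
\nu\le C\eta^{-3}\tau^{-1}\le C/\varepsilon.
\]
When this stage is present, $\varepsilon=C_*/\min\{K,\onu\}$. For a large fixed $C_*$, the two bounds are then at most $K^{1-\sigma}=\omu$ and $\onu$, respectively.

In the second stage, $k_+=0$ and $k_-\le Ce^{2J}(\log J)/\varepsilon$. If $X_+=X^*$, then $k_-=k$, and on its support
\[
\omu N^*\ge cK^{1-\sigma}\varepsilon^{-\sigma}=ce^{3J}/\varepsilon.
\]
If $X_+=X$, then $k_-=\nu$, and $\onu=z/\varepsilon\ge e^{3J}/\varepsilon$. In both cases the constraint holds for a large fixed $J_1$.

Define $\mu=\omu-k/N^*$ where $k>0$, and $\mu=\omu$ elsewhere. Then $(\alpha,\mu,\nu)$ is admissible. By uniqueness, our solution is the corresponding solution of \eqref{sys}--\eqref{k}.

\emph{Step 3: the peak.} Lemma \ref{lem:shell} and \eqref{transfer} give
\begin{equation}\label{peak}
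\|X+X^*\|_{L^\infty(\Omega\times(0,T))}\ge c\varepsilon^{-\sigma}\Lambda_{d_+/d_-}(z).
\end{equation}
If $J<J_1$, then $z$ is bounded, and \eqref{peak} follows from the lower bound at $\tau=\varepsilon$.

Now $\varepsilon^{-\sigma}\asymp\mathcal P$, so $\cM\ge c\mathcal P$ in all cases. If $\rho_-=1$, then $X_+=X^*$ and $z\asymp\max\{1,K/\onu\}$. If $\rho_+=1$, then $X_+=X$ and $z\asymp\max\{1,\onu/K\}$. In either case $\Lambda_\rho(z)\asymp\mathcal L$, which proves (i).

Finally, the assumption $d_+/d_-=\rho$ was used only in the first stage. Omit that stage by taking $\varepsilon=\tau_0$. Then \eqref{peak} holds for every class with $d_X\ne d_{X^*}$, and so
\[
\cM\ge c\max\{\Lambda_{\rho_+}(K),\Lambda_{\rho_-}(\onu)\}.
\]
Since $K,\onu\ge1$, and one of the two factors of $\mathcal L$ has argument at most $1$, the right side is at least $c\mathcal L$. This proves (ii).
\end{proof}

\section{Consequences and Discussion}\label{sec:discussion}

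Fixing one of the two parameters in theorem \ref{thm:main}(ii) makes $\mathcal P$ bounded. This gives exact orders without any ordering of the mobilities.

\begin{cor}\label{cor:caps}
For fixed $\omu\ge1$ we have $\cM\asymp\Lambda_{\rho_-}(\onu)$ for $\onu\ge1$. For fixed $\onu\ge1$ we have $\cM\asymp\Lambda_{\rho_+}(\omu)$ for $\omu\ge1$. The constants depend on the fixed parameter. In particular, $\cM$ stays bounded as $\onu\to\infty$ if and only if $d_{X^*}\ge d_X$ for all $X$.
\end{cor}

The case $d_{X^*}\ge d_X$ is the natural one for stay-at-home orders. There, once $\onu\ge\omu^{1/(1-\sigma)}$, further persuasive power does not raise the order of the peak above $\omu^{\sigma/(1-\sigma)}$. For example, if $n=2$ and $\sigma=\frac12$, then $z_1\approx1.58$ and $z_2\approx0.195$. So at a mobility ratio of about $8.1$, this ceiling is proportional to $\omu$.

By \eqref{peak}, the crowd can be drawn from any health class whose mobility ratio is $\rho$. If the mobilities are ordered and the infectious class is such a class, the largest attainable value of $I+I^*$ is also of order $\mathcal P\mathcal L$.

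The effect is absent at equilibrium. At a steady state, \eqref{total} gives $-\Delta\widehat Y+(\delta/\dmax)\widehat Y\le b$. The maximum principle then yields $Y\le\dmax\|b\|_\infty/(\dmin\delta)$, whatever the controls.

We close with the optimal control problem simulated in \cite{BPW}. Its cost is
\[
\int_0^T\!\!\int_\Omega\Big(\lambda_1(I+I^*)+\lambda_2N^*+\frac\zeta2(\alpha^2+\mu^2+\nu^2)\Big)dx\,dt,\qquad \zeta>0.
\]
Let $\mathcal A$ be the Jacobian of the right side of \eqref{sys}--\eqref{k} with respect to $(S,I,R,S^*,I^*,R^*)$, and let $D$ be the diffusion matrix. The first order system of \cite{BPW} contains the adjoint equation
\begin{equation}\label{adj}
-\Phi_t-D\Delta\Phi=\mathcal A^\top\Phi+(0,\lambda_1,0,\lambda_2,\lambda_1+\lambda_2,\lambda_2)^\top,\qquad\Phi(\cdot,T)=0,
\end{equation}
with zero-flux conditions. Its variational inequality says that $\nu$ is the pointwise projection of
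\begin{equation}\label{proj}
\zeta^{-1}\sum_XX^*(\Phi_{X^*}-\Phi_X)
\end{equation}
onto $[0,\onu]$.

\begin{cor}
Assume $d_{X^*}\ge d_X$ for all $X$, and fix $\omu\ge1$, $T$ and the weights. There is $\nu_0$, independent of $\onu\ge1$, such that every solution of the first order system satisfies $\nu\le\nu_0$. Thus the constraint $\nu\le\onu$ is inactive whenever $\onu>\nu_0$.
\end{cor}

\begin{proof}
By corollary \ref{cor:caps}, the state is bounded independently of $\onu$. The control $\nu$ enters \eqref{adj} only through the term $\nu(\Phi_X-\Phi_{X^*})$ in the equation for $\Phi_{X^*}$. The backward system consisting of these terms and the diffusion is cooperative and preserves the vector $(1,\dots,1)$. Its evolution is therefore a contraction in $L^\infty$. All other coefficients are bounded independently of $\onu$, so Duhamel's formula and Gronwall's inequality bound $\Phi$. Hence \eqref{proj} is bounded independently of $\onu$.
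\end{proof}

\section{Conclusion \& Future Work}\label{sec:conclusion}

We have shown that controls acting only on compliance can concentrate a population whenever compliance affects mobility. On a box, and for ordered mobilities, we determined the largest attainable density up to constants. The power in this law comes from a shrinking ball, and the logarithms come from a collapsing shell. The disease and demographic parameters affect only the constants.

Several questions remain. For unordered mobilities our two bounds differ by the factor $\min\{\mathcal P,\mathcal L\}$ when both control bounds are large, and closing this gap may require focusing two health classes with the same controls. Our use of reflection restricts us to boxes, and it would be of interest to know whether curved boundaries or other corners change the law. Finally, the controls of section \ref{sec:lower} were designed to create crowds. We do not know whether policies chosen for an epidemiological objective ever use the same mechanism.

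\begin{thebibliography}{99}

\bibitem{AT} S.~N. Armstrong and M.~Trokhimtchouk. Long-time asymptotics for fully nonlinear homogeneous parabolic equations. \emph{Calc. Var. Partial Differential Equations}, 38, 2010.

\bibitem{AZ} S.~N. Armstrong and O.~Zeitouni. Local asymptotics for controlled martingales. \emph{Ann. Appl. Probab.}, 26, 2016.

\bibitem{BPW} M.~Bongarti, C.~Parkinson, and W.~Wang. Optimal control of a reaction-diffusion epidemic model with noncompliance. arXiv:2407.17298, 2024.

\bibitem{FMT} K.~Fellner, J.~Morgan, and B.~Q. Tang. Global classical solutions to quadratic systems with mass control in arbitrary dimensions. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 37, 2020. arXiv:1808.01315.

\bibitem{GPZ} O.~Gurel-Gurevich, Y.~Peres, and O.~Zeitouni. Localization for controlled random walks and martingales. \emph{Electron. Commun. Probab.}, 19, 2014.

\bibitem{KPV} S.~Kamin, L.~A. Peletier, and J.~L. V\'azquez. On the Barenblatt equation of elasto-plastic filtration. \emph{Indiana Univ. Math. J.}, 40, 1991.

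\bibitem{LRR} J.~La, J.-M. Roquejoffre, and L.~Ryzhik. A uniform bound for solutions to a thermo-diffusive system. arXiv:2304.08922, 2023.

\bibitem{MP} R.~H. Martin and M.~Pierre. Nonlinear reaction-diffusion systems. In \emph{Nonlinear Equations in the Applied Sciences}. Academic Press, 1992.

\bibitem{NPW} C.~Ngo, C.~Parkinson, and W.~Wang. Optimal control of an SIR model with noncompliance as a social contagion. arXiv:2509.09075, 2025.

\bibitem{DLMF} F.~W.~J. Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{PW} C.~Parkinson and W.~Wang. Analysis of a reaction-diffusion SIR epidemic model with noncompliant behavior. \emph{SIAM J. Appl. Math.}, 83, 2023.

\bibitem{Petrovskii} I.~G. Petrovskii. Zur ersten Randwertaufgabe der W\"armeleitungsgleichung. \emph{Compositio Math.}, 1, 1935.

\bibitem{Pierre} M.~Pierre. Global existence in reaction-diffusion systems with control of mass: a survey. \emph{Milan J. Math.}, 78, 2010.

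\bibitem{PS} M.~Pierre and D.~Schmitt. Blowup in reaction-diffusion systems with dissipation of mass. \emph{SIAM J. Math. Anal.}, 28, 1997.

\bibitem{Wang} W.~Wang. Uniform bounds for a thermo-diffusive system beyond exponential growth. arXiv:2609.06741, 2026.

\end{thebibliography}

\end{document}
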